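\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\oo}{\bar o}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}

\title{The exact error of the weighted inverse Laplacian\\ in unbalanced and heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted inverse Laplacian (WIL) predicts labels in a partially labeled network by mixing two forms of personalized PageRank. Li, Ying, Yu and Jing bounded its error by $O(1/(\delta^2d))$ for two nearly homogeneous communities, where $\delta$ is the labeled ratio and $d=\Omega(\log n)$ is the degree. We determine the error, with sharp constants, for any fixed number of communities, any positive block matrix, heterogeneous degrees, any $d\to\infty$, and $\delta$ as small as any power of $1/d$. Assume that the population scores separate the classes. For fixed $\delta$ the expected error is $e^{-(J+o(1))d}$. If $d^{-k-1}\ll\delta\ll d^{-k}$, it is
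$$(1+o(1))C_k\delta d^k+e^{-(I_k+o(1))\delta d^{k+1}}.$$
At each boundary $\delta\asymp d^{-k}$, $k\ge1$, the scores have a compound Poisson limit and WIL is inconsistent. Adding correct labels can therefore destroy consistency. We also show that dropping finitely many terms of the WIL series gives an error $e^{-\Theta(d)}$ whose exponent does not depend on $\delta$. For planted partitions with equal volumes, it is the exponent of an oracle that knows all other labels.

\medskip\noindent\emph{Keywords:} semi-supervised learning, network data, personalized PageRank, degree-corrected block model, large deviations.
\end{abstract}

\section{Introduction}

In many networks the classes of a few nodes are known, and those of the remaining nodes have to be predicted. Examples are the functions of proteins and the political leanings of blogs. A popular approach is to spread the known labels along random walks. Li, Ying, Yu and Jing \cite{LYYJ} proposed such a method, the weighted inverse Laplacian (WIL), and studied it in the partially labeled degree-corrected block model (pDCBM). Their main theorem concerns two communities with size ratio $s$, out-in ratio $\beta$, labeled ratio $\delta$ and degree $d=\Omega(\log n)$. If $s$ exceeds a threshold $g(\beta)$, it states that suitable tuning gives
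\begin{equation}\label{old}
\Pp(\err\ge\epsilon)\le\frac{c}{\epsilon^2(1-\beta)^2s^2\delta^2d}.
\end{equation}

Later work proved consistency of label spreading for $d\to\infty$ and nonvanishing $\delta$ \cite{AD19}, mean-field approximations of PageRank for $d\gg\log n$ \cite{CZR,LCM}, and Chebyshev bounds in directed models \cite{BDO}. Exponential rates are known for other procedures, which rely on spectral clustering or on likelihoods \cite{GMZZ,JK}. To our knowledge, the true error rate of WIL, or of either PageRank classifier that it mixes, has not been determined. We determine it here, with attention to two features of the data.

\subsection*{Unbalanced and heterogeneous networks}
In \eqref{old} the degree parameters are at most $1$ and have average $1-o(1)$. Almost all of them are therefore close to $1$. We allow them to have any distribution on a compact subset of $(0,1]$, and this distribution may differ between classes. Class proportions and the positive block matrix are arbitrary.

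\subsection*{Scarce labels}
The bound \eqref{old} tends to zero only if $\delta\gg d^{-1/2}$. When $\delta\ll1/d$, most nodes have no labeled neighbor, and the first step of the walk is far from its mean. We show that the error is then governed by the distance at which a typical node first sees a label.

\subsection{Our contributions}

\subsubsection*{Exact error rate}
When $\delta d\to\infty$, we replace \eqref{old} by $e^{-\Theta(\delta d)}$ and identify the constant in the exponent, with a matching lower bound. We also determine the error when $\delta$ is smaller, down to any power of $1/d$. The results hold for all values of the tuning parameters, and $d$ may diverge arbitrarily slowly (Theorems \ref{sparse} and \ref{dense}).

\subsubsection*{Transition boundaries}
WIL is inconsistent whenever $\delta\asymp d^{-k}$ for an integer $k\ge1$. Between these scales it is consistent under an explicit separation condition, which is necessary apart from boundary cases. For two classes this gives a sequence of imbalance boundaries, the first of which yields $g(\beta)$ (Corollary \ref{boundary}).

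\subsubsection*{Delayed WIL}
Running a fixed number of further random walk steps removes the failures at $\delta\asymp d^{-k}$ and makes the exponent independent of $\delta$ (Theorem \ref{delay}). For planted partitions with equal volumes, this linear method attains the optimal exponent without estimating the block matrix or the degree parameters.

\subsection{Organization of the paper}
Section \ref{sec:method} describes the algorithms. Section \ref{sec:main} gives the model and the results. Section \ref{sec:related} reviews related work, and Section \ref{sec:conc} lists open questions. The proofs for WIL are in Appendix \ref{appA}, and those for delayed WIL are in Appendix \ref{appB}.

\section{Methodology}\label{sec:method}

Let $G$ be a graph on $V=[n]$ with adjacency matrix $A$, degrees $\hat d_i$ and degree matrix $\hat D$. We set $\hat D^{-1}_{ii}=0$ if $i$ is isolated. Node $i$ has class $c(i)\in[K]$, where $K\ge2$. The classes are observed on $L\subset V$. Put $U=V\setminus L$ and $\delta=|L|/n$. Row $j$ of the $n\times K$ matrix $Y$ is $\omega_{c(j)}\mathbf e_{c(j)}$ if $j\in L$, and zero otherwise. Here $\mathbf e_a$ is a standard basis vector and $\omega_a>0$ is a class weight.

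\subsection{WIL algorithms}
For $\alpha\in(0,1)$ and $\rho\in[0,1]$, WIL computes
$$F=(\rho W+(1-\rho)W^T)Y,\qquad W=(I-\alpha\hat D^{-1}A)^{-1},$$
and assigns $i\in U$ to the largest coordinate of the row $F_i$. The error $\err$ is the fraction of $i\in U$ with $F_{i,c(i)}\le\max_{b\ne c(i)}F_{ib}$, so ties count as errors.

\emph{Delayed WIL}, with an integer delay $\tau$, uses instead
$$F^{(\tau)}=(\alpha A\hat D^{-1})^\tau W^TY=\sum_{t\ge\tau}\alpha^t(A\hat D^{-1})^tY.$$

\begin{remark} Two comments on these definitions.
\begin{itemize}
\item The algorithm of \cite{LYYJ} has $\omega\equiv1$. The \emph{normalized weights} $\omega_a=|L|/|\{j\in L:c(j)=a\}|$ give each class the same mass, as is customary for personalized PageRank. The weights may depend on $n$ if they have positive limits. This multiplies each column by $1+o(1)$, which all our proofs tolerate, so we treat them as fixed.
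\item Suppressing short walks is not our idea. It appears in truncated PageRank \cite{BCD} and inverse PageRank \cite{LCM}. Our contribution is the error exponent.
\end{itemize}
\end{remark}

\subsection{WIL as a sum over walks}
Expanding the inverse gives
\begin{equation}\label{walk}
F_i=\sum_{t\ge0}\ \sum_{i=j_0\sim j_1\sim\dots\sim j_t}
\frac{\alpha^t}{\hat d_{j_0}\cdots\hat d_{j_{t-1}}}
\Big(\rho+(1-\rho)\frac{\hat d_i}{\hat d_{j_t}}\Big)Y_{j_t}.
\end{equation}
This formula suggests the scales in our results. The expected number of paths of length $t$ from $i$ to $L$ is of order $\delta d^t$, and each has weight of order $d^{-t}$. If $\delta d^t$ is large, their total is close to a deterministic multiple of $\delta$. If $\delta d^t$ is small, there is usually no such path, but a single one outweighs the rest of the score. If $\delta d^t\asymp1$, their total stays random on the scale $\delta$.

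\section{Main Results}\label{sec:main}

\subsection{Generative model}
Node $i$ has a deterministic \emph{type} $x_i=(c(i),\theta_i)$ in a fixed compact set $\X\subset[K]\times(0,1]$. We write $x=(c(x),\theta(x))$. Let $B$ be a fixed symmetric matrix with entries in $(0,1]$. Edges are independent, there are no loops, and
$$p_{ij}=\Pp(A_{ij}=1)=\frac dn\kappa(x_i,x_j),\qquad
\kappa(x,y)=\theta(x)\theta(y)B_{c(x)c(y)},\qquad d\le n.$$
The set $L$ is deterministic and its labels are correct. The parameters $\alpha,\rho$ are fixed. We always assume the following as $n\to\infty$.
\begin{itemize}
\item[(A1)] The empirical distributions of types in $L$ and in $U$ converge weakly to the same law $\mu$, and $\pi_a=\mu\{c(x)=a\}>0$ for each $a$.
\item[(A2)] $d\to\infty$, $|L|\to\infty$, $\delta\to\delta_0\in[0,1)$, and $\delta\ge d^{-\gamma}$ for some fixed $\gamma>0$.
\end{itemize}
The next condition is used only for lower bounds.
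\begin{itemize}
\item[(A3)] $d=o(n)$, and $\X$ is the support of $\mu$.
\end{itemize}

\subsection{Main results}
Define the limiting degree and random walk by
$$m(x)=\int\kappa(x,y)\mu(dy),\qquad Q\varphi(x)=\frac1{m(x)}\int\kappa(x,y)\varphi(y)\mu(dy).$$
With $\varphi^0(x)=\omega_{c(x)}\mathbf e_{c(x)}$ and $\varphi^1=\varphi^0/m$, put
$$g_k^\nu=\sum_{t>k}\alpha^tQ^t\varphi^\nu\quad(\nu=0,1),\qquad
S_k=\rho g_k^0+(1-\rho)m\,g_k^1.$$
Thus $S_k$ is the population score of walks longer than $k$. Note that $Q\varphi(x)$, and hence $g_k^\nu(x)$, depends only on $c(x)$.

For $v\in\mathbb R^K$ let $\Delta_{ab}v=v_a-v_b$. In a pair $(x,b)$ we always take $x\in\X$, $a=c(x)$ and $b\ne a$. The separation condition is
$$(\Sep_k)\qquad\qquad \Delta_{ab}S_k(x)>0\quad\text{for all }(x,b).$$
Finally, for paths of types starting at $x_0=x$, define a measure and a weight by
$$\Pi_t^x=\prod_{l=1}^t\kappa(x_{l-1},x_l)\mu(dx_l),\qquad
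w_t=\frac{\alpha^t\varphi^0(x_t)}{m(x_0)\cdots m(x_{t-1})}\Big(\rho+(1-\rho)\frac{m(x_0)}{m(x_t)}\Big).$$
Let $\Pi_t=\mu(dx_0)\Pi_t^{x_0}$, and set
\begin{align*}
C_k&=\Pi_k\{c(x_k)\ne c(x_0)\},\\
I_k&=\inf_{x,b}I_k(x,b),\qquad
I_k(x,b)=\sup_{\xi\ge0}\Big\{\xi\Delta_{ab}S_{k+1}(x)+\int\big(1-e^{-\xi\Delta_{ab}w_{k+1}}\big)d\Pi^x_{k+1}\Big\}.
\end{align*}
We have $C_0=0$ and $C_k>0$ for $k\ge1$.

\begin{theorem}[Vanishing labeled ratio]\label{sparse}\leavevmode
\begin{itemize}
\item[(a)] Suppose that $\delta d^k\to0$ and $\delta d^{k+1}\to\infty$ for an integer $k\ge0$, and that $(\Sep_k)$ holds. Then $I_k>0$, and WIL satisfies
$$\E\,\err\le(1+o(1))C_k\,\delta d^k+\exp\{-(I_k+o(1))\,\delta d^{k+1}\}.$$
Under (A3), equality holds.
\item[(b)] Suppose that $\delta d^k\to\lambda\in(0,\infty)$ for an integer $k\ge1$. If $i$ is uniform in $U$, then $(x_i,F_i/\delta)$ converges in law to
$$\Big(x,\ S_k(x)+\lambda^{-1}\int w_k\,d\mathcal N\Big),$$
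where $x\sim\mu$ and, given $x$, $\mathcal N$ is a Poisson process of intensity $\lambda\Pi_k^x$. In particular, $\liminf\E\,\err>0$ for every $\alpha,\rho,\omega$.
\item[(c)] Suppose that $\delta d^{k+1}\to\infty$, and that $k=0$ or $\delta d^k\to0$. Then
$$\liminf\E\,\err\ge\mu\{x:\Delta_{ab}S_k(x)<0\text{ for some }b\}.$$
\end{itemize}
\end{theorem}

When $\delta_0>0$, the degree of the node fluctuates at the same exponential scale as its score, and the exponent takes a different form. Fix $(x,b)$, let $\iota\sim\mathrm{Bernoulli}(\delta_0)$, and define $H=(H_0,H_1,H_2)$ by
$$H_0=1,\qquad H_{1+\nu}(y,\iota)=\Delta_{ab}\big(\iota\varphi^\nu(y)+\delta_0g_0^\nu(y)\big).$$
Let $\Lambda^*$ be the Legendre transform of
$$\Lambda(\xi)=\int\E_\iota\big(e^{\xi\cdot H(y,\iota)}-1\big)\kappa(x,y)\mu(dy),\qquad \xi\in\mathbb R^3.$$
Put $\Psi(z)=\rho z_1+(1-\rho)z_0z_2$, $J(x,b)=\inf\{\Lambda^*(z):\Psi(z)\le0\}$ and $J=\inf_{x,b}J(x,b)$.

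\begin{theorem}[Fixed labeled ratio]\label{dense}
If $\delta_0>0$ and $(\Sep_0)$ holds, then $J>0$ and WIL satisfies $\E\,\err\le e^{-(J+o(1))d}$. Under (A3), equality holds.
\end{theorem}

For two classes the separation conditions can be solved.

\begin{corollary}\label{boundary}
Let $K=2$, $B_{11}=B_{22}=1$, $B_{12}=\beta<1$ and $\rho=0$. With normalized weights, $(\Sep_k)$ holds for every $k$ and every $\mu$.

Suppose instead that $\omega\equiv1$, that $s=\pi_1/\pi_2\le1$, and that $\theta$ has the same mean in both classes. Then $(\Sep_k)$ holds if and only if
\begin{equation}\label{bdry}
(1+s)(1+\beta)(1-\alpha)\lambda_2^{k+1}>(1-s)(s+\beta)(1-\alpha\lambda_2),
\qquad\lambda_2=\frac{s(1-\beta^2)}{(s+\beta)(1+\beta s)}.
\end{equation}
\end{corollary}

\begin{remark} We record some consequences.
\begin{itemize}
\item For $k=0$, \eqref{bdry} simplifies to $s+\beta s^2-\beta s-\beta^2>\alpha s(1-\beta^2)$. This expression appears in \cite{LYYJ}, and it holds for small $\alpha$ exactly when $s>g(\beta)$. Consider the setting of \eqref{old}, with $s,\beta$ fixed and both classes labeled at the same rate. Markov's inequality now gives
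$$\Pp(\err\ge\epsilon)\le\epsilon^{-1}e^{-c\delta d}\qquad\text{whenever }\delta d\to\infty.$$
\item For two equal classes with $\theta\equiv1$ and $\omega\equiv1$, every $(\Sep_k)$ holds. For every $\rho$, with $m=(1+\beta)/2$,
$$C_k=\frac{m^k(1-\lambda_2^k)}2,\qquad
I_k=m^{k+1}\sup_{\xi\ge0}\Big\{\frac{\alpha\lambda_2^{k+2}\,\xi}{1-\alpha\lambda_2}+\lambda_2^{k+1}\sinh\xi+1-\cosh\xi\Big\}.$$
If $\delta\sim d^{-\gamma'}$ with $\gamma'>0$, then WIL is consistent if and only if $\gamma'$ is not an integer. For example, it fails at $\delta\sim1/d$. After labels are discarded until $\delta\sim d^{-3/2}$, its expected error is $(1+o(1))\beta/(2\sqrt d)$, provided $|L|\to\infty$ still holds.
\item Since $d$ may diverge arbitrarily slowly, Theorem \ref{dense} also applies to bounded degrees. For each $\epsilon>0$ and all large fixed $d$, we have $\limsup_n\E\,\err\le e^{-(J-\epsilon)d}$. At the other end, if $\liminf Jd/\log n>1$, then WIL makes no error with probability tending to one.
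\end{itemize}
\end{remark}

The last theorem shows that the dependence on $\delta$ comes entirely from short walks.

\begin{theorem}[Delayed WIL]\label{delay}
Fix an integer $\tau\ge4\gamma+8$, and suppose that $(\Sep_{\tau-1})$ holds with $\rho=0$. Then delayed WIL satisfies $\E\,\err\le e^{-(J_\tau+o(1))d}$, with equality under (A3), where
$$J_\tau=\inf_{x,b}\ \sup_{\xi\ge0}\int\big(1-e^{-\xi\Delta_{ab}g^1_{\tau-2}(y)}\big)\kappa(x,y)\mu(dy)>0.$$
In particular, let $B_{aa}=1$ and $B_{ab}=\beta<1$ for $a\ne b$. Suppose that all classes have the same volume $v=\int_{c(x)=a}\theta\,d\mu$, and use normalized weights. Then the separation condition holds, and
$$J_\tau=\theta_{\min}\,v\,(1-\sqrt\beta)^2,\qquad\theta_{\min}=\min_\X\theta.$$
\end{theorem}

\begin{remark} The exponent in Theorem \ref{delay} compares with known ones as follows.
\begin{itemize}
\item In the equal-volume case, under (A3), $\theta_iv(1-\sqrt\beta)^2d$ is the Chernoff exponent for testing $c(i)=a$ against $c(i)=b$ when all parameters and all other labels are known. Averaging the resulting errors over $i$ gives the minimax rate of \cite{GMZZ} for balanced communities. Delayed WIL matches it with a labeled ratio $d^{-\gamma}$, for any $\gamma$.
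\item By Corollary \ref{boundary}, normalized weights give $J_\tau>0$ for two planted classes with any fixed imbalance. We do not claim that $J_\tau$ is optimal when the volumes differ.
\end{itemize}
\end{remark}

\section{Related Works}\label{sec:related}

Label propagation goes back to \cite{ZGL,ZBL}. In block models, personalized PageRank has mostly been studied through its mean field \cite{KUK,AKL,CZR,LCM}. Li, Chien and Milenkovic \cite{LCM} noted that the first step from a single seed does not converge to its mean in $\ell_1$. For $d\gg\log n$, they proved such convergence when the seeds are widely spread or the walk has length of order $\log n$. Lemma \ref{mf} below shows that $t$ steps suffice once $\delta d^t\to\infty$. The closest guarantees for classification are \eqref{old} and those of \cite{AD19,AD24,BDO}, which establish consistency or polynomial error bounds. Low label rates on geometric graphs are studied in \cite{CST}, where the difficulty is that the solution degenerates to a constant with spikes.

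Optimal exponents for likelihood-based procedures appear in \cite{GMZZ} and, recently, in \cite{LWY,Zhou}. Zhang \cite{Zhang} found the exact exponent of spectral clustering. Jiang and Ke \cite{JK} gave an exponential bound for a semi-supervised method built on spectral clustering. Our proofs use several standard ideas: cut-norm concentration as in \cite{GV}, breadth-first exploration as in \cite{BJR}, leaving one node out as in \cite{GMZZ}, and the spectral bound of \cite{LLV}.

\section{Conclusion and discussion}\label{sec:conc}

We determined the error of WIL at polynomial label rates. It is exponentially small when each node has many labeled neighbors, and it is not monotone in the number of labels below that range. A finite delay removes this effect.

Our analysis keeps $K$ and $B$ fixed, keeps $\theta$ bounded away from zero, and assumes correct labels. It does not cover labeled ratios smaller than every power of $1/d$. It also remains to find class weights, computable from the data, that maximize the exponent in unbalanced networks.

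\appendix
\section{Technical Proof}\label{appA}

We write $Z=\oo(a_n)$ if, for all $\epsilon,r>0$, $\Pp(|Z|>\epsilon a_n)\le e^{-rd}$ for large $n$. Besides Bernstein's inequality we use the following Chernoff bound. If $Z$ is a sum of independent variables in $[0,b]$ and $\E Z\le u$, then
\begin{equation}\label{chern}
\Pp(Z\ge t)\le(eu/t)^{t/b}.
\end{equation}

Let $m_*=\min_\X m$ and fix $0<\eta<m_*$. Constants may depend on $\eta$. Define
$$\tilde d_j=\max(\hat d_j,\eta d),\qquad P=\tilde D^{-1}A,\qquad\|v\|_*=\frac1{nd}\sum_j\tilde d_j|v_j|.$$
The matrix $P$ increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_*$. Also $\|v\|_1\le n\|v\|_*/\eta$ and $|\tilde d_j-dm(x_j)|\le|\hat d_j-dm(x_j)|$. We identify a function $\varphi$ on $\X$ with the vector $(\varphi(x_j))_j$, and write $\varphi_L$ for this vector set to zero outside $L$. Matrices with $K$ columns are treated column by column.

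We first approximate the scores in $\ell_1$.

\begin{lemma}\label{cut}
For all $\epsilon,r>0$ there is $C$ such that, with probability at least $1-e^{-rd}$,
$$\|(A-\E A)v\|_1\le\epsilon d\|v\|_1+Cn\|v\|_\infty\qquad\text{for all }v\ge0.$$
Consequently $\sum_j|\tilde d_j-dm(x_j)|=\oo(nd)$, and $\|P\varphi-Q\varphi\|_*=\oo(1)$ for continuous $\varphi\ge0$.
\end{lemma}
\begin{proof}
The function $\|(A-\E A)v\|_1-\epsilon d\|v\|_1$ is convex on $[0,1]^n$, so it suffices to consider $v=\one_S$. For a sign vector $\sigma$, the variable $\sigma^T(A-\E A)\one_S$ is a sum of independent centered terms bounded by $2$, with variance at most $4d|S|$. By Bernstein's inequality it exceeds $\epsilon d|S|+Cn$ with probability at most $e^{-c_\epsilon Cn}$. Take a union bound over the $4^n$ pairs $(\sigma,S)$, and recall that $d\le n$. The consequences follow by taking $v=\one$ and $v=\varphi$, since $(\E A)\varphi=d(mQ\varphi+o(1))$ uniformly.
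\end{proof}

Let $V_t$ be the set of nodes at distance $t$ from $L$. Put $V_0^\circ=L$. Let $V_{t+1}^\circ$ consist of the nodes of $V_{t+1}$ that have exactly one neighbor in $V_t$, that neighbor being in $V_t^\circ$. Each $j\in V_t^\circ$ has a unique shortest path $j=j_0,\dots,j_t$ to $L$. Write $\bx(j)=(x_{j_0},\dots,x_{j_t})$, and define
$$u_t[\varphi](j)=\frac{\varphi(x_{j_t})}{d^t\,m(x_{j_0})\cdots m(x_{j_{t-1}})}\quad(j\in V_t^\circ),\qquad u_t[\varphi](j)=0\quad(j\notin V_t^\circ).$$
Let $\mathcal F_t$ record the status of all pairs with an endpoint in $V_0\cup\dots\cup V_{t-1}$. It determines $V_t$, $V_t^\circ$ and these paths. Given $\mathcal F_t$, the other pairs are independent and have their original laws.

\begin{lemma}\label{bfs}
Suppose that $k=0$ or $\delta d^k\to0$. For $t\le k$ and continuous $\Phi$ on $\X^{t+1}$,
\begin{gather}
\sum_{j\in V_t^\circ}\Phi(\bx(j))=|L|d^t\Big(\int\Phi\,d\Pi_t+\oo(1)\Big),\qquad|V_t\setminus V_t^\circ|=\oo(|L|d^t),\label{b1}\\
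\sum_{j\in V_t^\circ}|\hat d_j-dm(x_j)|=\oo(|L|d^{t+1}).\label{b2}
\end{gather}
\end{lemma}
\begin{proof}
For $t=0$, \eqref{b1} is (A1). Assume it up to $t<k$ and condition on $\mathcal F_t$. We may suppose that $|V_l|\le2|L|d^l$ for $l\le t$, so $d|V_t|/n=o(1)$. The $n-o(n)$ nodes outside $V_0\cup\dots\cup V_t$ choose their neighbors in $V_t$ independently. Such a node $j$ has a given $j'$ as its only neighbor in $V_t$ with probability $(1-o(1))p_{jj'}$.

The sum in \eqref{b1} for $t+1$ therefore has independent bounded terms and variance $O(|L|d^{t+1})$. Its mean has the stated form, by the induction hypothesis applied to $\int\Phi(x_0,\cdot)\kappa(x_0,x_1)\mu(dx_0)$. The count $|V_{t+1}\setminus V_{t+1}^\circ|$ is a sum of independent indicators with mean at most
$$n(d|V_t|/n)^2+d|V_t\setminus V_t^\circ|=\oo(|L|d^{t+1}).$$
For both sums, a deviation of $\epsilon|L|d^{t+1}$ has probability at most $2\exp(-c_\epsilon|L|d^{t+1})$. Since $|L|\to\infty$, this proves \eqref{b1}.

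For \eqref{b2}, condition on $\mathcal F_t$ again. A node $j\in V_t^\circ$ has at most one exposed edge, so its conditional mean degree is $d(m(x_j)+o(1))$. Any signed sum of these centered degrees exceeds $\epsilon|L|d^{t+1}$ with probability at most $\exp(-c_\epsilon|L|d^{t+1})$. There are at most $2^{2|L|d^t}$ choices of signs, and $d\to\infty$.
\end{proof}

\begin{lemma}\label{mf}
Let $\varphi\ge0$ be continuous and let $t$ be fixed.
\begin{itemize}
\item[(a)] If $t=0$ or $\delta d^t\to0$, then $\|P^t\varphi_L-u_t[\varphi]\|_*=\oo(\delta)$.
\item[(b)] If $\delta d^t\to\infty$, then $\|P^t\varphi_L-\delta Q^t\varphi\|_*=\oo(\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $u_l=u_l[\varphi]$, so that $u_0=\varphi_L$. For $l<t$ we have $Au_l\ge d\,m\,u_{l+1}$ entrywise. The measure $m\,d\mu$ is invariant under $Q$. Hence Lemma \ref{bfs} shows that both
$$\|Au_l\|_1=\sum_j\hat d_ju_l(j)\quad\text{and}\quad\|d\,m\,u_{l+1}\|_1\quad\text{equal}\quad|L|d\Big(\int m\varphi\,d\mu+\oo(1)\Big).$$
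The two vectors are therefore at $\ell_1$ distance $\oo(|L|d)$. By \eqref{b2}, $\|Pu_l-u_{l+1}\|_*=\oo(\delta)$. As $P$ is a contraction, (a) follows.

(b) Passing to subsequences, we may assume that $\delta d^k=O(1)$ and $\delta d^{k+1}\to\infty$ for some $k<t$. By contraction and the last assertion of Lemma \ref{cut}, it suffices to treat $t=k+1$.

First suppose that $k=0$ or $\delta d^k\to0$. Then $\|u_k\|_1\le(C+\oo(1))|L|$ and $n\|u_k\|_\infty\le Cnd^{-k}=o(|L|d)$. Lemma \ref{cut} is uniform in $v$, so $\|(A-\E A)u_k\|_1=\oo(|L|d)$. By \eqref{b1}, and because $\kappa$ has finite rank,
$$(\E A)u_k=\delta d\,(mQ^{k+1}\varphi+\oo(1))$$
uniformly over coordinates. The degree estimate in Lemma \ref{cut} now gives $\|Pu_k-\delta Q^{k+1}\varphi\|_*=\oo(\delta)$, and (a) finishes this case.

In general, let $k\ge1$ and choose integers $q\to\infty$ with $q=o(\min(|L|,\delta d^{k+1}))$. Sort $L$ by type and deal it cyclically into $q$ parts. Each part has diverging size and limiting type distribution $\mu$. Its density $\delta'$ satisfies $\delta'd^k\to0$ and $\delta'd^{k+1}\to\infty$. These are the only properties of $L$ used above, so the conclusion holds for each part, uniformly. Take a union bound over the $q=O(d)$ parts and add the estimates.
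\end{proof}

Put $Y^0=Y$, $Y^1=d\tilde D^{-1}Y$ and $f^\nu=\sum_{t\ge0}\alpha^tP^tY^\nu$. These have bounded entries. By \eqref{b2}, $\|Y^\nu-\varphi^\nu_L\|_*=\oo(\delta)$. Also $\|P^tY^\nu\|_*\le\|Y^\nu\|_*\le(C+\oo(1))\delta$ for all $t$, which controls the tail of the series. Hence, if $\delta d^{k+1}\to\infty$, and $k=0$ or $\delta d^k\to0$, then
\begin{equation}\label{expand}
R_j:=\sum_{\nu=0}^1\Big\|f_j^\nu-\sum_{t\le k}\alpha^tu_t[\varphi^\nu](j)-\delta g_k^\nu(x_j)\Big\|_1
\quad\text{satisfies}\quad\sum_jR_j=\oo(\delta n).
\end{equation}

Next we separate a node from the rest of the graph. For $i\in U$, let $f^{\nu,i}$ be $f^\nu$ computed in $G-i$. It is independent of the edges at $i$. The preceding results hold in $G-i$ uniformly in $i$, because deleting one unlabeled node preserves (A1) and (A2). Define
$$\tilde F_i=\alpha\sum_jA_{ij}\Big(\frac{\rho}{\hat d_i}f_j^{0,i}+\frac{1-\rho}df_j^{1,i}\Big).$$
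Call a node \emph{low} if its degree is at most $\eta d+1$. Let $q_i$ be the probability that simple random walk on $G$ from $i$ visits a low node within $\bar t=\lceil\log^2d\rceil$ steps. Call $i$ \emph{regular} if $\eta d+1<\hat d_i\le d^2$ and $q_i\le d^{-\gamma-3}$.

\begin{lemma}\label{loo}
The expected fraction of irregular nodes is at most $e^{-(m_*-\epsilon_\eta+o(1))d}$, where $\epsilon_\eta\to0$ as $\eta\to0$. Uniformly over regular $i\in U$ and over $b$,
$$F_{ib}=(1+o(1))\tilde F_{ib}+o(\delta),\qquad F_i=\rho f_i^0+(1-\rho)\frac{\hat d_i}df_i^1+o(\delta).$$
\end{lemma}
\begin{proof}
We have $\Pp(j\text{ is low})\le\eta^{-\eta d-1}\E\,\eta^{\hat d_j}\le e^{-(m_*-\epsilon_\eta+o(1))d}$. Also $\Pp(\hat d_j>d^2)\le e^{-d^2}$ for large $d$. The degree measure is stationary for the walk, so
$$\sum_i\hat d_iq_i\le(\bar t+1)(\eta d+1)\,\#\{\text{low nodes}\}.$$
Markov's inequality gives the first assertion.

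Let $i$ be regular. The quantity $\tilde F_i$ is the sum \eqref{walk} restricted to walks that never return to $i$, with each $\hat d_{j_l}$, $l\ge1$, replaced by $\max(\hat d_{j_l}-A_{ij_l},\eta d)$. In both sums, walks longer than $\bar t$ contribute $O(d^2\alpha^{\bar t})=o(\delta)$. For shorter walks, the replacement multiplies the weight by at most $(1+1/(\eta d))^{\bar t}=1+o(1)$. It multiplies it by at least $1$ if the walk avoids low nodes. The short walks that meet a low node thus contribute $O(d^2q_i)=o(\delta)$ to both sums.

It remains to bound walks that avoid low nodes and return to $i$. Split such a walk at its last visit to $i$. The last step of the closed part has probability at most $1/(\eta d)$, so the closed parts have total weight at most $\sum_l\alpha^l/(\eta d)=O(1/d)$. Returning walks therefore change the sum by a factor $1+O(1/d)$. This proves the first formula.

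The right side of the second formula, without its error term, is \eqref{walk} with $\hat d$ replaced by $\tilde d$. This replacement increases no weight, and it affects only walks that meet low nodes. The same bounds apply.
\end{proof}

The $\ell_1$ bound \eqref{expand} does not exclude a few large coordinates. The next lemma controls them away from $L$.

\begin{lemma}\label{barrier}
Let $k\ge1$ and $\delta d^k\to0$, and put
$$M=\Big\lceil\frac{(2\gamma+6)\log d}{\log(1/(2\delta d^k))}\Big\rceil.$$
There is a vector $\chi\ge0$, determined by the graph, with $\E\|\chi\|_1=O(nd^{-\gamma-3})$ and
$$\|f_j^0\|_1+\|f_j^1\|_1\le C(M/d)^k+\chi_j\qquad\text{whenever }\dist(j,L)\ge k.$$
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of nodes that, for some $1\le t\le k$, lie in $V_t$ and have more than $M$ neighbors in $V_{t-1}$. Conditioning on $\mathcal F_{t-1}$ and using Lemma \ref{bfs},
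$$\Pp(j\in\mathcal B)\le k(2\delta d^k)^M+e^{-d}=O(d^{-2\gamma-6}).$$
Since $\E\tilde d_j^2=O(d^2)$, the Cauchy--Schwarz inequality gives $\E\|\one_{\mathcal B}\|_*=O(d^{-\gamma-3})$.

Put $\zeta=\alpha M/((1-\alpha)\eta d)=o(1)$ and $h_j=\zeta^{\min(\dist(j,L),k)}$. For $j\in V_t\setminus\mathcal B$ with $1\le t\le k$,
$$\alpha(Ph)_j\le\alpha\Big(\frac M{\eta d}\zeta^{t-1}+\zeta^t\Big)=h_j.$$
The inequality $\alpha(Ph)_j\le h_j$ also holds at distance greater than $k$. As $h\le1$, we obtain $(I-\alpha P)h\ge(1-\alpha)\one_L-\one_{\mathcal B}$. The matrix $(I-\alpha P)^{-1}$ is nonnegative, so
$$(1-\alpha)(I-\alpha P)^{-1}\one_L\le h+(I-\alpha P)^{-1}\one_{\mathcal B}.$$
Take $\chi=C(I-\alpha P)^{-1}\one_{\mathcal B}$ and use contraction in $\|\cdot\|_*$.
\end{proof}

Below we prove exponential estimates along arbitrary sequences of nodes with $x_i\to x$, and then average over $U$. Upper bounds become uniform by compactness of $\X$. A lower bound valid along all such sequences holds, with an arbitrarily small loss in the exponent, uniformly on some neighborhood of $x$. Under (A3) that neighborhood contains a positive fraction of $U$. Irregular nodes are accounted for after averaging, by Lemma \ref{loo}.

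\begin{proof}[Proof of Theorem \ref{sparse}(a)]
Put $N=\delta d^{k+1}$, so that $N\to\infty$ and $N=o(d)$. Call an event \emph{negligible} if, for every $r$, its probability is eventually at most $e^{-rN}+o(\delta d^k)1_{\{k\ge1\}}$. Events of probability $e^{-cd}$ are negligible. For $k\ge1$, so are events of probability $O(1/d)$. Fix $\eta$ with $\epsilon_\eta<m_*$, so that irregular nodes can be ignored.

Fix $i\in U$. In this proof, distances, $V_t$, $R$ and $\chi$ refer to $G-i$. Let $T=\{j:\dist(j,L)\ge k\}$. Because $N=o(d)$, we have $\hat d_i=(1+o(1))dm(x_i)$ outside a negligible event. Replace $\hat d_i$ by $dm(x_i)$ in $\tilde F_i$, and write the result as $F'+F''$, where $F'$ is the sum over $j\in T$. Given $G-i$, the vector $F'$ is independent of the edges from $i$ to $T^c$. Let $\mathcal E$ be the event that there are no such edges.

\emph{Step 1: expansion of $F'$.} Put
$$X=\sum_{j\in V_k^\circ}A_{ij}\,w_{k+1}(x_i,\bx(j)).$$
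We claim that, for each $\epsilon>0$, outside a negligible event,
\begin{equation}\label{far}
\|F'/\delta-X/N-S_{k+1}(x_i)\|_1\le\epsilon.
\end{equation}
Insert \eqref{expand} into $F'$. The vectors $u_t$ with $t<k$ vanish on $T$, and $u_k$ contributes exactly $\delta X/N$. We have $|T|=n-\oo(n)$ and $\alpha Qg_k^\nu=g_{k+1}^\nu$. By Bernstein's inequality, the terms $\delta g_k^\nu$ contribute $\delta S_{k+1}(x_i)$ up to $\epsilon\delta/2$, except with probability $e^{-cd}$.

It remains to show that $\{\sum_{j\in T}A_{ij}R_j>\epsilon\delta d\}$ is negligible for each $\epsilon$. On $T$ we have $R_j\le C(M/d)^k+\chi_j$, by Lemma \ref{barrier}. For $k=0$ this holds with $M=1$ and $\chi=0$. Given $G-i$, the sum $\sum_jA_{ij}\min(R_j,C(M/d)^k)$ has mean $\oo(\delta d)$. By \eqref{chern}, it exceeds $\epsilon\delta d/2$ with probability at most $e^{-rN/M^k}+e^{-rd}$, for every $r$. If $\delta d^k\le d^{-1/2}$, then $M=O(1)$. Otherwise $N>\sqrt d$ and $M=O(\log d)$. In both cases the event is negligible. Finally, for $k\ge1$, Markov's inequality gives $\Pp(\sum_jA_{ij}\chi_j>\epsilon\delta d/2)=O(d^{-3})$. This proves \eqref{far}.

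\emph{Step 2: errors on $\mathcal E$.} Let $x_i\to x$. Apply \eqref{b1} to a countable dense family of functions. Outside a negligible event determined by $G-i$, the measure with mass $p_{ij}/N$ at $\bx(j)$, $j\in V_k^\circ$, converges weakly to $\Pi^x_{k+1}$. If $d=o(n)$, it follows that
$$\frac1N\log\E\big[e^{\xi\Delta_{ab}X}\mid G-i\big]\longrightarrow\int(e^{\xi\Delta_{ab}w_{k+1}}-1)\,d\Pi_{k+1}^x\qquad(\xi\in\mathbb R).$$
Without $d=o(n)$, the right side still bounds the upper limit, which suffices for upper bounds.

We apply the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}. If scaled cumulant generating functions converge to an everywhere finite differentiable function, it gives a large deviation principle whose rate is the Legendre transform. Here the rate is finite and continuous, because $\Delta_{ab}w_{k+1}$ takes both signs. Its infimum over $(-\infty,-\Delta_{ab}S_{k+1}(x)]$ is $I_k(x,b)$.

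Since $\int w_{k+1}\,d\Pi_{k+1}^x=S_k(x)-S_{k+1}(x)$, the function maximized in $I_k(x,b)$ has derivative $\Delta_{ab}S_k(x)>0$ at $\xi=0$. Thus $I_k(x,b)>0$, and $I_k>0$ by lower semicontinuity and compactness.

By \eqref{chern}, $\|X\|_1\le C_rN$ except with probability $e^{-rN}$. The factors $1+o(1)$ relating $F_i$ to $F'$ therefore change the scores by only $o(\delta)$. On $\mathcal E$ we have $F''=0$, and $\mathcal E$ has conditional probability $1-o(1)$. Let $\epsilon\to0$ in \eqref{far} and average over $i$. Up to negligible terms, the errors on $\mathcal E$ contribute at most $e^{-(I_k+o(1))N}$, with equality under (A3). If $k=0$, then $\mathcal E$ always holds and the proof is complete.

\emph{Step 3: errors on $\mathcal E^c$, for $k\ge1$.} Call $j$ \emph{good} if $j\in V_{k-1}^\circ$ and $R_j\le\epsilon d^{1-k}$. By \eqref{b1} and \eqref{expand}, all but $\oo(|L|d^{k-1})$ nodes of $T^c$ are good. Moreover $|T^c|\le2|L|d^{k-1}$ outside a negligible event. Hence, apart from an event of probability $o(\delta d^k)$, on $\mathcal E^c$ the node $i$ has exactly one neighbor $j\in T^c$, and $j$ is good. In that case
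$$d^kF''=w_k(x_i,\bx(j))+O(\epsilon).$$
By \eqref{far}, $d^kF'\to0$ in probability. Conditional independence then gives $\Pp(\mathcal E^c,\ d^k\|F'\|_1>\epsilon)=o(\delta d^k)$.

The vector $w_k$ has one nonzero coordinate, which is bounded below. For small $\epsilon$, WIL therefore predicts the class of the labeled node nearest to $j$. Summing $p_{ij}$ over the good $j$ for which this class is wrong, and using \eqref{b1}, gives the probability
$$\delta d^k\big(\Pi_k^{x_i}\{c(x_k)\ne c(x_0)\}+o(1)\big).$$
Its average over $U$ is $(1+o(1))C_k\delta d^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}(b) and (c)]
Work in $G$, with $i$ uniform in $U$, and use the second formula of Lemma \ref{loo}. We have $\hat d_i/d-m(x_i)\to0$ in probability. A vector with $\ell_1$ norm $\oo(\delta n)$ is $o_P(\delta)$ at $i$.

In case (c), $i\notin V_0\cup\dots\cup V_k$ with probability tending to one. So \eqref{expand} gives $F_i/\delta-S_k(x_i)\to0$ in probability, and (c) follows.

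In case (b), Lemma \ref{mf} shows in the same way that the terms with $t<k$ contribute $o_P(\delta)$ to $F_i$, and those with $t>k$ contribute $\delta S_k(x_i)+o_P(\delta)$. By contraction, $P^kY^\nu$ may be replaced by $Pu_{k-1}[\varphi^\nu]$. Thus the term $t=k$ contributes
$$d^{-k}\sum_{j\in V_{k-1}^\circ}A_{ij}\,w_k(x_i,\bx(j))+o_P(\delta).$$
Condition on $\mathcal F_{k-1}$ and on $i\notin V_0\cup\dots\cup V_{k-1}$. These $A_{ij}$ are independent, and $p_{ij}\le\delta d/|L|\to0$. If $x_i\to x$, their intensity on path types converges to $\lambda\Pi_k^x$, by \eqref{b1}. The Poisson limit theorem gives the stated limit. With positive probability, all points of $\mathcal N$ end in one wrong class and are numerous enough to make its score strictly largest. Hence $\liminf\E\,\err>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
Let $x_i\to x$, fix $b$, and put $Z=d^{-1}\sum_jA_{ij}H(x_j,1_{\{j\in L\}})$. Use \eqref{expand} in $G-i$ with $k=0$. The $R_j$ are bounded, so \eqref{chern} gives $\sum_jA_{ij}R_j=\oo(d)$. Also $\hat d_i\le C_rd$ except with probability $e^{-rd}$. By Lemma \ref{loo}, on the event that $i$ is regular,
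$$(\hat d_i/d)\,\Delta_{ab}F_i=\alpha\Psi(Z)+\oo(1).$$
By the G\"artner--Ellis theorem, $Z$ satisfies the large deviation upper bound with speed $d$ and good rate function $\Lambda^*$. Under (A3) it also satisfies the lower bound.

We have $J(x,b)\le\Lambda^*(0)=m(x)$, so $J\le m_*$. Apply the upper bound to $\{\Psi\le\epsilon\}$, and let $\epsilon\to0$ and then $\eta\to0$. This gives $\E\,\err\le e^{-(J+o(1))d}$.

The identity $g_0^\nu=\alpha Q(\varphi^\nu+g_0^\nu)$ shows that $\bar z=\nabla\Lambda(0)$ satisfies $\Psi(\bar z)=\delta_0m(x)\Delta_{ab}S_0(x)/\alpha$. This is positive uniformly in $(x,b)$. As $H$ is bounded, $\Lambda^*(z)\ge c\min(|z-\bar z|^2,1)$ uniformly. Hence $J>0$.

Now assume (A3). If $J=m_*$, isolated nodes give the lower bound. Otherwise take $(x,b)$ with $J(x,b)<m_*$ arbitrarily close to $J$, and take $\eta$ with $m_*-\epsilon_\eta>J(x,b)$. It suffices to show that the infimum of $\Lambda^*$ over the open set $\{\Psi<0\}$ is $J(x,b)$.

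The function $\Lambda$ is the cumulant generating function of a compound Poisson law. So the closure of $\{\Lambda^*<\infty\}$ is the convex cone $\mathcal C$ generated by the values of $H$. Let $z$ attain $J(x,b)$. Then $z\ne0$, and so $z_0>0$. We may assume that $\Psi(z)=0$. If some $z'\in\mathcal C$ has $\nabla\Psi(z)\cdot(z'-z)<0$, we can choose it with $\Lambda^*(z')<\infty$. Moving from $z$ toward $z'$ then proves the claim, by convexity of $\Lambda^*$.

Suppose that there is no such $z'$. Taking $z'=0$ and $z'=2z$ gives $\nabla\Psi(z)\cdot z=0$. Together with $\Psi(z)=0$, this yields $\rho z_1=(1-\rho)z_2=0$. It also follows that
$$\psi:=\nabla\Psi(z)\cdot H=\rho H_1+(1-\rho)z_0H_2\ge0\quad\text{everywhere}.$$
The difference $\psi(y,1)-\psi(y,0)$ is positive on class $a$ and negative only on class $b$. Also $\psi(\cdot,0)=\alpha Q\,\E_\iota\psi(\cdot,\iota)$, which is therefore strictly positive. Hence $\psi(y,\iota)$ can vanish only if $\iota=1$ and $c(y)=b$. Since $\nabla\Psi(z)\cdot z=0$, the point $z$ is a positive combination of such values $H(y,1)$.

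On class $b$, $\Delta_{ab}\varphi^\nu$ is negative and $\Delta_{ab}g_0^\nu$ is constant. So $z_{1+\nu}=0$ forces $\Delta_{ab}g_0^\nu>0$ there. This applies to $\nu=0$ if $\rho>0$, and to $\nu=1$ if $\rho<1$. Thus $\Delta_{ab}S_0>0$ on class $b$, contradicting $(\Sep_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{boundary}]
Let $\mathbf Q$ be the $K\times K$ transition matrix that $Q$ induces on classes. Since $Q$ is reversible with respect to $m\,d\mu$, for $t\ge1$ and $c(x)=a$ we have
\begin{equation}\label{rev}
(Q^t\varphi^1(x))_b=\frac{\omega_b\pi_b(\mathbf Q^t)_{ba}}{\int_{c(y)=a}m\,d\mu}.
\end{equation}
For $K=2$ and $b\ne a$, we have $(\mathbf Q^t)_{aa}-(\mathbf Q^t)_{ba}=(\det\mathbf Q)^t>0$. This settles the case of normalized weights, for which $\omega_b\pi_b=1$. It also settles the larger class when $\omega\equiv1$.

With equal mean degree parameters, $\det\mathbf Q=\lambda_2$, and the stationary law of $\mathbf Q$ is proportional to $(s(s+\beta),1+\beta s)$. Hence $\pi_1(\mathbf Q^t)_{11}-\pi_2(\mathbf Q^t)_{21}$ is a fixed positive multiple of
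$$(1+s)(1+\beta)\lambda_2^t-(1-s)(s+\beta).$$
Multiplying by $\alpha^t$ and summing over $t>k$ gives \eqref{bdry}.
\end{proof}

\section{Extension to delayed WIL}\label{appB}

We need a replacement for Lemma \ref{barrier} with failure probability $e^{-rd}$. We use the following case of \cite[Theorem 2.1]{LLV}. In $G(n,d/n)$, for $r\ge1$, the following holds with probability at least $1-n^{-r}$. If the edges at any set of at most $10n/d$ nodes are deleted, and the resulting matrix $A'$ has maximum degree $d'$, then
$$\|A'-\E A\|_{\rm op}\le Cr^{3/2}(\sqrt d+\sqrt{d'}).$$

\begin{lemma}\label{sup}
Fix an integer $t\ge2\gamma+3$ and $r\ge1$. There is $C$ such that, for each node $j$, with probability at least $1-O(e^{-rd})$,
$$\max_{j'}(A^t)_{jj'}\le C(d^{t/2}+d^t/n),\qquad(A^t\one_L)_j\le C\delta d^t.$$
\end{lemma}
\begin{proof}
Both quantities increase when edges are added, so we may assume that the graph is $G(n,d/n)$. Let $A'$ be obtained by deleting all edges at nodes of degree above $Md$, where $M$ is a large constant. We discard several events of probability $O(e^{-rd})$.

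First, $\|A'-\E A\|_{\rm op}\le C\sqrt d$. If $d\le\log n$, Markov's inequality shows that at most $10n/d$ nodes have degree above $Md$, and the quoted theorem applies. If $d>\log n$, a union bound gives $A'=A$. The quoted theorem then shows that $\|A-\E A\|_{\rm op}$ has median $O(\sqrt d)$. This norm is a convex $\sqrt2$-Lipschitz function of the edge variables. By Talagrand's inequality \cite{Tal}, it exceeds its median by $u$ with probability at most $4e^{-cu^2}$. Take $u=C\sqrt d$.

Put $E=A'-(d/n)\one\one^T$. Then $\|E\|_{\rm op}\le C\sqrt d$, and the rows of $A'$ and of $E$ have $\ell_1$ norm at most $(M+1)d$. The identity
$$(A')^t=E^t+\frac dn\sum_{l=0}^{t-1}(A')^l\one\one^TE^{t-1-l}$$
bounds every entry of $(A')^t$ by $C(d^{t/2}+d^t/n)$. A union bound over paths shows that a node of degree above $Md$ lies within distance $t$ of $j$ with probability at most $(t+1)d^t\,\Pp(\mathrm{Bin}(n,d/n)>Md-1)\le e^{-rd}$. Otherwise, row $j$ of $A^t$ equals row $j$ of $(A')^t$. This proves the first bound, and shows that this row has sum at most $(Md)^t$.

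Write $a_{j'}=\min((A^t)_{jj'},Cd^{t/2})$. Then
$$(A^t\one_L)_j\le C\delta d^t+Cd^{t/2}+\sum_{j'\in L\setminus\{j\}}a_{j'}.$$
The law of the graph is invariant under permutations fixing $j$. We may therefore treat $L\setminus\{j\}$ as a uniform sample without replacement, independent of the graph. The last sum then has conditional mean at most $2\delta(Md)^t$. The bound \eqref{chern} remains valid for sampling without replacement \cite[Theorem 4]{Hoef}. So this sum exceeds $2e^2\delta(Md)^t$ with probability at most $\exp(-c\delta d^{t/2})\le\exp(-cd^{3/2})$. Finally, $d^{t/2}\le\delta d^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{delay}]
Let $\sigma=\lceil2\gamma\rceil+3$, so that $\tau\ge2\sigma$. Fix a large $r$ and a node $i\in U$. Compute $f=\sum_{t\ge\tau-1}\alpha^tP^tY^1$ in $G-i$. We claim that, if $i$ is regular, then outside an event of probability $O(e^{-rd})$,
\begin{equation}\label{dloo}
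F^{(\tau)}_{ib}=(1+o(1))\frac\alpha d\sum_jA_{ij}f_{jb}+o(\delta).
\end{equation}
The proof of Lemma \ref{loo} applies, except to returning walks that avoid low nodes. Assume that $\hat d_i\le Cd$, and that Lemma \ref{sup} holds at $i$ for $\sigma\le t<\tau$. Split a returning walk at its last visit to $i$, and let $t'$ be the length of its final part.
\begin{itemize}
\item Walks with $t'\ge\tau$ contribute $O(1/d)$ times the main term, as before.
\item For $\sigma\le t'<\tau$, the final parts have total weight at most $C(\eta d)^{-t'}(A^{t'}\one_L)_i=O(\delta)$. These walks contribute $O(\delta/d)$.
\item For $t'<\sigma$, the final parts have total weight $O(1)$, and the closed part is longer than $\sigma$. Considering their last $\sigma$ steps, the closed parts have total weight at most
$$C(\eta d)^{-\sigma}\max_j(A^\sigma)_{ji}=O(d^{-\sigma/2}+1/n)=o(\delta).$$
\end{itemize}
This proves \eqref{dloo}.

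By Lemma \ref{mf}(b), $R_j=\|f_j-\delta g^1_{\tau-2}(x_j)\|_1$ satisfies $\sum_jR_j=\oo(\delta n)$. Let $\mathcal B$ be the set of nodes at which Lemma \ref{sup}, with $t=\sigma$, fails in $G-i$. Each column of $P^\sigma Y^1$ is at most $C\delta\one+C\one_{\mathcal B}$. Therefore $R_j\le C\delta+\chi_j$, where $\chi=C(I-\alpha P)^{-1}\one_{\mathcal B}$. As in Lemma \ref{barrier}, $\E\|\chi\|_1=O(ne^{-rd/2})$.

By \eqref{chern}, $\sum_jA_{ij}\min(R_j,C\delta)=\oo(\delta d)$. By Markov's inequality, $\sum_jA_{ij}\chi_j>\epsilon\delta d$ has probability $O(d^\gamma e^{-rd/2})$. Since $r$ is arbitrary, on the event that $i$ is regular,
$$F_i^{(\tau)}/\delta=\frac\alpha d\sum_jA_{ij}\,g^1_{\tau-2}(x_j)+\oo(1).$$

Now $\alpha\int\Delta_{ab}g^1_{\tau-2}(y)\kappa(x,y)\mu(dy)=\Delta_{ab}S_{\tau-1}(x)$. This is positive on class $a$ and negative on class $b$. Hence $\Delta_{ab}g^1_{\tau-2}$ takes both signs, and $0<J_\tau<m_*$. Choose $\eta$ with $m_*-\epsilon_\eta>J_\tau$. The G\"artner--Ellis argument of Step 2, now at speed $d$, gives the upper bound and, under (A3), the matching lower bound.

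In the equal-volume case, $\mathbf Q=\lambda_2I+(1-\lambda_2)K^{-1}\one\one^T$, where $\lambda_2=(1-\beta)/(1+(K-1)\beta)>0$. The denominator in \eqref{rev} does not depend on $a$. So, for every $k\ge0$, the function $\Delta_{ab}g^1_k(y)$ is a positive multiple of $1_{\{c(y)=a\}}-1_{\{c(y)=b\}}$. Separation follows, and
$$J_\tau=\theta_{\min}\,v\,\sup_{\xi\ge0}\big\{(1-e^{-\xi})+\beta(1-e^\xi)\big\}=\theta_{\min}\,v\,(1-\sqrt\beta)^2.$$
\end{proof}

\end{document}
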